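\documentclass[conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\cC}{{\cal C}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cS}{{\cal S}}

\begin{document}

\title{\huge Utility-Optimal CSMA Can Be Exponentially Sensitive to One-Way Overhearing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider CSMA-based carrier and rate allocation when the test for transmission feasibility occasionally raises a false alarm. With an exact test, the MMUO algorithm of Andrews and Zhang comes within $\log|\cN|/V$ of the optimal utility on a carrier with $|\cN|$ feasible schedules, where $V$ is an accuracy parameter. If feasible transmissions are refused with probability up to $\delta\le 1/2$, a known perturbation argument gives only $(\log|\cN|+2\delta|\cN|)/V$, and $|\cN|$ can be exponential in the number of links $L$.

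We show that the exponential term is necessary. For every $\eta>0$ we construct networks in which one basestation overhears one harmless link with probability $\delta$, and every equilibrium of MMUO loses a constant amount of utility for all $V\le\delta|\cN|^{1-\eta}$. Other parameters give a loss of $\Omega(L)$ for all $V\le\delta 2^{L/11}$. When $1/\delta$ and $V$ are polynomially bounded and $V$ exceeds a multiple of $\log L$, the total throughput can fall from $\Omega(L)$ to $O(1)$. These examples use one carrier, two rates and a nearly linear utility. In the same polynomial regime we obtain a loss of $\Omega(L)$ for logarithmic utility, with one rate and a constant number of carriers. The lower bounds hold whether MMUO adapts its access rates, its transmission durations, or a fixed geometric mixture of the two.
\end{abstract}

\section{Introduction}

Random access is an attractive way to manage interference among basestations that cannot be planned together. Each transmitter waits for a random time, checks whether it may transmit, and adjusts its aggressiveness according to the service it has received. Algorithms of this kind, based on carrier-sense multiple access (CSMA), approach the optimal network utility \cite{JW,Liu,Prou}.

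Andrews and Zhang \cite{AZ} brought this approach to heterogeneous LTE networks. Their algorithm MMUO handles multiple rates on multiple carriers. Its utility is within
\begin{equation}
|\cC|\log|\cup_c\cN_c|\,/\,V \label{eq:az}
\end{equation}
of the optimum, where $\cC$ is the set of carriers, $\cN_c$ is the set of feasible schedules on carrier $c$, and $V$ is a parameter. The logarithm matters. It means that for a fixed number of rates and carriers, a constant $V$ gives a small loss per link in a network of any size.

The proof of (\ref{eq:az}) assumes an oracle that says exactly which transmissions are feasible. LTE has no such oracle, and \cite{AZ} proposes to build one from the Channel Quality Indication (CQI) reports. In their Method 1, each active user attaches an activity indicator to its report, and a basestation defers whenever it decodes one. Such a test will not be exact. A basestation may occasionally decode the indicator of a user that it would not have harmed. Moreover this relation has no reason to be symmetric, since basestations listen to users and not to each other.

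In this paper we ask how far (\ref{eq:az}) extends to an oracle with rare false alarms. These look like the most benign of errors, because they cause no collisions and the refused link simply tries again. One might expect a false alarm probability $\delta$ to cost $\delta$ times a polynomial in the number of links $L$. The available perturbation argument \cite{OC,SS,SST} instead charges $\delta$ times the number of schedules.

Our main result is that this pessimistic estimate is essentially correct. On one carrier, the value of $V$ needed to bring the loss below a constant can be $\delta|\cN|^{1-o(1)}$, even if the only error is that one basestation overhears one link. If the overhearing is made mutual, the effect disappears.

The construction is a gear train. Groups of links act as gears, and the conflicts force each gear to turn $b$ times for every turn of the next. The false alarm gives the first gear a bias of order $\delta$ per revolution, which $n$ gears multiply by about $b^n$. The last gear uses this bias to push the femtocell links off the carrier one by one. The difficulty is that CSMA gears can slip, since any link may stop at any time. We control the slips by bounding the entropy production of the Markov chain.

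The remainder is organized as follows.
\begin{itemize}
\item Sections \ref{s:model} and \ref{s:algo} define imperfect oracles, recall MMUO and give the upper bound.
\item Section \ref{s:net} describes the network.
\item Section \ref{s:analysis} shows that its femtocell links starve throughout a range of fixed access parameters.
\item Section \ref{s:util} shows that MMUO is driven into this range. It treats a nearly linear utility on one carrier, and logarithmic utility on several carriers.
\item Section \ref{s:prev} compares the results with earlier work.
\end{itemize}

\section{Abstract Model}
\label{s:model}

There are $L$ links, a set of carriers $\cC$ and a finite set of positive rates. A {\em transmission} is a pair $x=(\ell,r)$ of a link and a rate. A {\em schedule} $m$ is a set of transmissions on distinct links, and $r_{\ell,m}$ is the rate of $\ell$ in $m$, or $0$ if $\ell$ is silent. The family $\cN_c$ of feasible schedules on carrier $c$ is closed under removing transmissions. We write $m+x$ for $m\cup\{x\}$. Logarithms are natural.

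If carrier $c$ uses schedule $m$ for a fraction $\pi_c(m)$ of the time, then link $\ell$ has throughput
\[
\gamma_\ell=\sum_c\sum_{m\in\cN_c}\pi_c(m)\,r_{\ell,m}.
\]
The goal is to maximize $\sum_\ell U(\gamma_\ell)$, where $U$ is increasing, strictly concave and continuously differentiable. The {\em gap} of a throughput vector is the amount by which its utility falls short of the maximum.

An {\em oracle with error $\delta<1$} never approves an infeasible transmission. If the current schedule is $m$ and $m+x\in\cN_c$, it approves $x$ with a probability
\[
a_c(m,x)\in[1-\delta,1],
\]
using fresh randomness for each query. Let $\kappa=-\log(1-\delta)$. For $\delta\le1/2$ we have $\delta\le\kappa\le2\delta$.

An {\em overhearing oracle} models Method 1 of \cite{AZ} with unreliable decoding of harmless links. When a transmission on $\ell$ is feasible, its basestation decodes the indicator of each active link $\ell'$ independently with probability $h_c(\ell,\ell')<1$, and defers if it decodes any. The approval probability is thus $\prod_{\ell'}(1-h_c(\ell,\ell'))$, taken over the links active in $m$. The overhearing is {\em mutual} if every $h_c$ is symmetric.

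\section{Scheduling with an Imperfect Oracle}
\label{s:algo}

Under MMUO each transmission $x=(\ell,r)$ queries the oracle on each carrier at rate $\lambda_x$. If approved, it lasts for an exponential time with mean $\mu_x$. The schedule on carrier $c$ therefore moves from $m$ to $m+x$ at rate $a_c(m,x)\lambda_x$, and back at rate $1/\mu_x$. The parameters are tied to a virtual queue $q_\ell$ by
\begin{equation}
\lambda_x\mu_x=\exp(rq_\ell). \label{eq:prod}
\end{equation}
After frame $f$, in which $\ell$ is served at average rate $S_\ell[f]$, the queue is changed by
\begin{equation}
\beta[f]\big(U'^{-1}(q_\ell/V)-S_\ell[f]\big) \label{eq:update}
\end{equation}
and truncated to an interval $[q_{\min},q_{\max}]$. The step sizes $\beta[f]$ tend to zero and have infinite sum.

Only the product (\ref{eq:prod}) is prescribed in \cite{AZ}. Our upper bound holds however it is factored. Our lower bounds hold for every factorization of the form
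\begin{equation}
\lambda_x=\lambda_0e^{\alpha rq_\ell},\qquad
\mu_x=e^{(1-\alpha)rq_\ell}/\lambda_0, \label{eq:split}
\end{equation}
with network-wide constants $\lambda_0>0$ and $\alpha\in[0,1]$. This includes a fixed mean duration ($\alpha=1$) and a fixed access rate ($\alpha=0$).

For a fixed vector $\vec q$ each carrier is an irreducible Markov chain. Let $\gamma_\ell(\vec q)$ be the stationary throughput. We call $\vec q$ an {\em equilibrium} if the mean of (\ref{eq:update}) vanishes, that is, if
\begin{equation}
q_\ell=VU'(\gamma_\ell(\vec q))\qquad\forall\ell. \label{eq:equil}
\end{equation}
For an exact oracle, \cite[Theorem 4]{AZ} shows under standard assumptions that MMUO converges to an equilibrium whose gap is at most (\ref{eq:az}). The next theorem extends this bound on the gap. Its method is known \cite{OC,SS,SST}, and we include it as the benchmark for our lower bounds.

\begin{theorem}
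\label{t:upper}
Under an oracle with error $\delta$, every equilibrium has gap at most
\[
\frac1V\sum_c\big(\log|\cN_c|+E_c\big),\qquad E_c=\kappa|\cN_c|.
\]
For mutual overhearing the same bound holds with $E_c=-\sum_{\{\ell,\ell'\}}\log(1-h_c(\ell,\ell'))$.
\end{theorem}

\begin{proof}
Fix a carrier $c$ with stationary distribution $\pi_c$. Let $W(m)=\sum_\ell r_{\ell,m}q_\ell$ and let $W_c^*$ be its maximum over $\cN_c$. With an exact oracle and the same parameters, the stationary distribution would be $\pi^0(m)\propto e^{W(m)}$.

We claim that $\pi_c\le e^{E_c}\pi^0$. By the Markov chain tree theorem, the stationary probability of $m$ is proportional to the sum, over spanning trees directed toward $m$, of the product of the $|\cN_c|-1$ rates on the tree. The errors multiply each such sum by a factor in $[e^{-\kappa|\cN_c|},1]$, which proves the claim in general. For mutual overhearing, detailed balance shows that $\pi_c(m)$ is proportional to $e^{W(m)}\prod(1-h_c(\ell,\ell'))$, with the product over the pairs active in $m$. The claim follows in this case too.

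Hence $\log\pi_c(m)\le E_c+W(m)-W_c^*$. We average over $\pi_c$, whose entropy is at most $\log|\cN_c|$, and obtain
\[
W_c^*-\sum_m\pi_c(m)W(m)\le\log|\cN_c|+E_c.
\]
Let $\vec\gamma^{\,*}$ be optimal. By concavity and (\ref{eq:equil}), the gap is at most $\sum_\ell q_\ell(\gamma^*_\ell-\gamma_\ell)/V$. Since $\sum_\ell q_\ell\gamma_\ell^*\le\sum_cW_c^*$, summing the last display over $c$ completes the proof.
\end{proof}

\section{A Concrete Network: One-Way Overhearing}
\label{s:net}

We now define a network $G(b,n,k)$ on one carrier, for integers $b\ge2$, $n\ge4$ and $k\ge1$. Each link has a single admissible rate, so a schedule is a set of links. It is feasible if no two of its links conflict. Let
\[
P=b^2+b+1,\quad M=n+2,\quad D=(k+1)(b+1)^{n+1}.
\]
Since $D\ge2\cdot3^{n+1}$, we have $D\ge486$ and $D\ge8M^2$.

\subsection{Links and Conflicts}

There are $k$ {\em femto links}, numbered $1,\dots,k$. The other links form $M$ {\em gears}, numbered $0,\dots,n+1$. We write $(j,x)$ for the link of gear $j$ with label $x$. The labels are the residues modulo $P$ for $j<n$, the integers $0,\dots,k+b$ for $j=n$, and the integers $0,\dots,k$ for $j=n+1$. Thus
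\[
L=nP+3k+b+2.
\]
The conflicts are as follows.
\begin{itemize}
\item Any two links of the same gear conflict.
\item For $j<n$, the links $(j,x)$ and $(j+1,y)$ conflict unless $x-by$ is congruent modulo $P$ to one of $0,\dots,b$.
\item The links $(n,x)$ and $(n+1,y)$ conflict unless $0\le x-y\le b$.
\item Femto link $i$ conflicts with $(n+1,y)$ for $y\ge i$, and with $(n,x)$ for $x\ge i+b$.
\end{itemize}
The oracle has one fault. {\em The basestation of link $(0,0)$ overhears link $(1,0)$ with probability $\delta$.} These two links do not conflict. All other answers are exact. From now on $0<\delta\le1/2$.

\subsection{Settings}

A gear is {\em idle} in a schedule if none of its links is active. A {\em setting} is a conflict-free choice of one link from every gear. Settings correspond one-to-one to choices of a {\em level} $t\in\{0,\dots,k\}$ and {\em digits} $d_0,\dots,d_n\in\{0,\dots,b\}$. To see the correspondence, define integer {\em positions}
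\begin{align*}
X_{n+1}&=t,\qquad X_n=t+d_n,\\
X_j&=bX_{j+1}+d_j\qquad(j<n),
\end{align*}
and give gear $j$ the label $X_j$, reduced modulo $P$ if $j<n$. There are $D$ settings, and
\begin{equation}
X_0=b^nt+\sum_{j=0}^nb^jd_j<D. \label{eq:X0}
\end{equation}
The femto links compatible with a setting of level $t$ are exactly those with $i>t$. Level $0$ admits all of them and level $k$ admits none.

The modulus $P$ is chosen so that the next two lemmas hold together. The first says that the gears never jam. The second says that they cannot slip while only one of them is idle.

\begin{lemma}
\label{l:jam}
Every feasible schedule can be extended, by adding gear links, to a feasible schedule with no idle gear.
\end{lemma}

\begin{proof}
Suppose gear $n+1$ is idle. We give it label $0$ if gear $n$ is idle, and label $\max(0,x-b)$ if gear $n$ has label $x$. In the latter case every active femto link has $i>x-b$, so no conflict arises.

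We now fill the idle gears among $j=n,\dots,0$ in this order. Let gear $j+1$ have label $y$. Put $y^*=y$ if $j=n$ and $y^*=by$ otherwise. Each label $y^*+d'$ with $0\le d'\le b$ is compatible with gear $j+1$ and with the active femto links. If $j=0$ or gear $j-1$ is idle, we take $d'=0$. Otherwise let gear $j-1$ have label $x$. The residue of $x-by^*$ lies in $\{0,\dots,b^2+b\}$, so it equals $d+bd'$ for some $d,d'\in\{0,\dots,b\}$. This choice of $d'$ is compatible with gear $j-1$.
\end{proof}

\begin{lemma}
\label{l:slip}
If two settings use the same links on all gears other than $j$, then they have the same position $X_i$ for every $i\ne j$.
\end{lemma}

\begin{proof}
The positions $X_{n+1}$ and $X_n$ are labels. For $i<n$, the position $X_i$ is determined by $X_{i+1}$ and the label of gear $i$. This settles all $i>j$, and it settles the cases $j=0$ and $j=n+1$ entirely. For $1\le j\le n$ it remains to determine $X_{j-1}$. This position is a function of $X_{j+1}$ plus $bd_j+d_{j-1}$. It therefore lies in a known range of $P$ consecutive integers, and the label of gear $j-1$ gives its residue modulo $P$.
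\end{proof}

\section{Analysis}
\label{s:analysis}

In this section the access parameters are fixed. The {\em weight} of link $\ell$ is $w_\ell=\log(\lambda_\ell\mu_\ell)$, and $W(m)=\sum_{\ell\in m}w_\ell$. The following theorem says that the femto links starve when the gear links are heavy and have nearly equal weights. It allows the total weight of the femto links to be far larger than that of a setting.

\begin{theorem}
\label{t:starve}
Consider $G(b,n,k)$ with parameters of the form (\ref{eq:split}). Let $u$ and $w$ satisfy
\[
\log D\le u\le\delta b^{n-3}/24,\qquad w\ge20u.
\]
Suppose that every gear link has weight in $[w,w+u/M]$ and every femto link has weight in $[0,u]$. Then the stationary probability that any femto link is active is at most $e^{-2u}$.
\end{theorem}

Let $\pi$ be the stationary distribution, let $I(m)$ be the number of idle gears in $m$, and let $\nu_\ell=1/\mu_\ell$. Rescaling time does not change $\pi$, so we may assume $\nu_\ell=e^{(1-\alpha)(w-w_\ell)}$. Then every link has $\nu_\ell\ge e^{-u}$, and every gear link has $\nu_\ell\le1$ and $\lambda_\ell\ge e^w$.

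The proof has three steps. We first describe the false alarms by a potential, which is valid as long as at most one gear is idle. We then show that the remaining transitions are so rare that detailed balance nearly holds everywhere. Finally we apply it along a sequence of settings that ends at level $k$.

\subsection{A Potential for the False Alarms}

If $I(m)\le1$, we extend the gear links of $m$ to a setting and define
\[
\Phi(m)=\begin{cases}
\lceil X_0/(bP)\rceil&\text{if gear $0$ is not idle in $m$},\\
\lfloor X_1/P\rfloor+1&\text{if gear $0$ is idle in $m$}.
\end{cases}
\]
This is well defined by Lemmas \ref{l:jam} and \ref{l:slip}. If $I(m)\ge2$ we put $\Phi(m)=0$. The function $\Phi$ depends only on the gear links, and $0\le\Phi\le D$ by (\ref{eq:X0}). Informally, it counts the revolutions of gear $1$.

\begin{lemma}
\label{l:pot}
If $I(m)\le1$ and $\ell$ can feasibly be added to $m$, then
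\[
a(m,\ell)=\exp\big(\kappa(\Phi(m+\ell)-\Phi(m))\big).
\]
\end{lemma}

\begin{proof}
If $\ell$ is not in gear $0$, both sides equal $1$. Otherwise $m+\ell$ has $X_0=bX_1+d_0$ with $0\le d_0\le b$. Then $\lceil X_0/(bP)\rceil$ equals $\lfloor X_1/P\rfloor+1$, except that it is one less when $d_0=0$ and $P$ divides $X_1$. The exception occurs exactly when $(0,0)$ joins $(1,0)$, and then $a(m,\ell)=1-\delta=e^{-\kappa}$.
\end{proof}

\subsection{Approximate Detailed Balance}

For a set $\cS$ of schedules, write $\cS+\ell=\{m+\ell:m\in\cS\}$. Let $\epsilon=e^{-8u}$.

\begin{lemma}
\label{l:db}
Suppose that $\ell$ can feasibly be added to every schedule of a nonempty set $\cS$, always with the same approval probability $a$. Then
\[
\big|\,a\,e^{w_\ell}\pi(\cS)-\pi(\cS+\ell)\,\big|\le\epsilon.
\]
\end{lemma}

\begin{proof}
An {\em edge} is a pair $\omega=(m,\ell')$ such that $\ell'$ can feasibly be added to $m$. Its forward and backward flows are
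\[
F_\omega=\pi(m)a(m,\ell')\lambda_{\ell'},\qquad
B_\omega=\pi(m+\ell')\nu_{\ell'}.
\]
Call the edge {\em bad} if $\ell'$ is a gear link and $I(m)\ge2$.

The number $I$ changes in unit steps. It increases at rate at most $M$. By Lemma \ref{l:jam}, whenever it is positive it decreases at rate at least $(1-\delta)e^w\ge e^w/2$. The stationary flows between $\{I=i-1\}$ and $\{I=i\}$ balance, so $\pi(I=i)\le2Me^{-w}\pi(I=i-1)$. Summing over $i\ge1$ gives
\begin{equation}
\pi(I\ge1)\le2Me^{-w}. \label{eq:idle}
\end{equation}
The same balance for $i\ge2$ gives
\begin{equation}
\sum_{\omega\text{ bad}}F_\omega=\sum_{\omega\text{ bad}}B_\omega
\le M\pi(I\ge1)\le2M^2e^{-w}. \label{eq:bad}
\end{equation}

Consider the entropy production
\[
\sigma=\sum_\omega(F_\omega-B_\omega)\log(F_\omega/B_\omega),
\]
all of whose terms are nonnegative. With $\psi=\log\pi-W-\kappa\Phi$ we have
\begin{align*}
\log(F_\omega/B_\omega)&=\psi(m)-\psi(m+\ell')+\xi_\omega,\\
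\xi_\omega&=\log a(m,\ell')-\kappa\big(\Phi(m+\ell')-\Phi(m)\big).
\end{align*}
The terms in $\psi$ contribute nothing to $\sigma$, because the net flow out of every schedule is zero. Next, $\xi_\omega=0$ unless $\omega$ is bad. This is immediate for a femto link, and it is Lemma \ref{l:pot} for a gear link. On a bad edge, $|\xi_\omega|\le\kappa(D+1)\le D$, since $\kappa\le\log2$. By (\ref{eq:bad}) and $8M^2\le D\le e^u$,
\[
\sigma\le4M^2De^{-w}\le\tfrac12e^{-18u}.
\]

Now let $y=ae^{w_\ell}\pi(\cS)$ and $z=\pi(\cS+\ell)$. The edges $(m,\ell)$ with $m\in\cS$ have total forward flow $\nu_\ell y$ and total backward flow $\nu_\ell z$. The log-sum inequality, applied in both directions, gives
\[
(y-z)\log(y/z)\le\sigma/\nu_\ell\le\tfrac12e^{-17u}.
\]
Put $s=|y-z|$. Since $z\le1$, the left side is at least $s^2/\max(y,z)\ge s^2/(1+s)$. This forces $s<1$, and then $s^2\le e^{-17u}\le\epsilon^2$.
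\end{proof}

\subsection{Turning the Gears}

\begin{proof}[Proof of Theorem \ref{t:starve}]
The {\em final} setting has level $k$ and all digits equal to $b$. Every other setting $g$ has a {\em successor} $g'$, obtained by adding $1$ to a single position $X_j$. We take $j$ to be the least index with $d_j<b$, or $j=n+1$ if there is none. If $j\le n$, then $d_j$ rises by one and, for $j\ge1$, the digit $d_{j-1}$ falls from $b$ to $0$. If $j=n+1$, then the level rises by one and $d_n$ falls to $b-1$. We call this last kind of step a {\em lift}. In all cases $g'$ is a setting, and it differs from $g$ by replacing one link $\ell$ with another link $\ell'$ of the same gear.

Each step increases $\sum_jX_j$, so the successors of any setting reach the final one in fewer than $D$ steps. Along the way $X_0$ and $\Phi$ never decrease. Every lift starts from a setting whose digits all equal $b$. By (\ref{eq:X0}), from the start of one lift to the start of the next, or from the start of the last lift to the final setting, $X_0$ grows by exactly $b^n$. Over such a stretch $\Phi$ grows by at least $T=\lfloor b^{n-1}/P\rfloor$. Since $P\le2b^2$ and $n\ge4$, we have $T\ge b^{n-3}/4$. Hence
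\begin{equation}
\kappa T\ge6u. \label{eq:T}
\end{equation}

Let $p(g)$ be the stationary probability that the active gear links form the setting $g$, and let $H(g)=W(g)+\kappa\Phi(g)$. We compare $p(g)$ with $p(g')$. Let $\cS$ consist of the schedules formed by $g\setminus\{\ell\}$ together with any set of femto links compatible with $g'$. Either of $\ell$ and $\ell'$ can be added to these schedules, with constant approval probabilities $a$ and $a'$ respectively. By Lemma \ref{l:pot},
\[
\frac{a\,e^{w_\ell}}{a'e^{w_{\ell'}}}=e^{H(g)-H(g')}.
\]
Since $\pi(\cS+\ell')=p(g')$, two applications of Lemma \ref{l:db} give
\[
\pi(\cS+\ell)\le e^{H(g)-H(g')}\big(p(g')+\epsilon\big)+\epsilon.
\]
If the step is not a lift, then $p(g)=\pi(\cS+\ell)$. If it is a lift from level $t$, then the schedules with setting $g$ are those of $\cS+\ell$, with or without femto link $t+1$. Lemma \ref{l:db} for that link gives $p(g)\le(1+e^u)\pi(\cS+\ell)+\epsilon$. In both cases
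\begin{equation}
p(g)\le\theta(g)\big(p(g')+\epsilon\big)+(2+e^u)\epsilon, \label{eq:step}
\end{equation}
where $\theta(g)$ is $e^{H(g)-H(g')}$, multiplied by $1+e^u$ for a lift.

Now let $g_0$ have level less than $k$, and let $g_1,\dots,g_s$ be its successors up to the final setting. Put $\Theta_i=\theta(g_0)\cdots\theta(g_{i-1})$, with $\Theta_0=1$. The weights of any two settings differ by at most $u$. If the first $i$ steps contain $y$ lifts, we therefore have
\[
\Theta_i\le e^u(1+e^u)^y\,e^{-\kappa(\Phi(g_i)-\Phi(g_0))}.
\]
The growth of $\Phi$ here is at least $\max(y-1,0)\,T$. For $i=s$ it is at least $yT$, and then $y\ge1$. By (\ref{eq:T}) we have $e^{\kappa T}\ge1+e^u$, and so
\[
\Theta_i\le2e^{2u}\quad\forall i,\qquad
\Theta_s\le2e^{2u-\kappa T}\le2e^{-4u}.
\]
Multiplying (\ref{eq:step}) for $g_i$ by $\Theta_i$ yields
\[
\Theta_i\,p(g_i)\le\Theta_{i+1}\,p(g_{i+1})+8e^{3u}\epsilon.
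\]
We sum over the $s<D\le e^u$ steps and obtain
\[
p(g_0)\le2e^{-4u}+8e^{4u}\epsilon=10e^{-4u}.
\]
A femto link can be active only if some gear is idle or the level is less than $k$. By (\ref{eq:idle}), this has probability at most
\[
2Me^{-w}+10De^{-4u}\le11e^{-3u}\le e^{-2u}.\qedhere
\]
\end{proof}

\section{Lower Bounds on Utility Loss}
\label{s:util}

MMUO chooses its own weights, and a starved link responds by raising its queue. We now show that the weights nevertheless satisfy the hypotheses of Theorem \ref{t:starve}. All results in this section hold for every factorization (\ref{eq:split}). Equilibria exist in both of our examples by Brouwer's theorem, since the right side of (\ref{eq:equil}) is a continuous map of $[0,V]^L$ into itself.

\subsection{Two Rates on One Carrier}

We use the utility $U_K(x)=K\log(1+x/K)$. This is $\log(1+x)$ after a change of units, and it approaches throughput as $K$ grows. For $x\ge0$,
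\begin{equation}
x-x^2/(2K)\le U_K(x)\le x. \label{eq:UK}
\end{equation}

\begin{theorem}
\label{t:main}
In $G(b,n,k)$, give the femto links rate $1$ and the gear links rate $R\ge40$. Let the utility be $U_K$ with $K\ge40MR^2$, and let $0<V\le\delta b^{n-3}/R$.
\begin{enumerate}
\item[(a)] If $V\ge(40/R)\log D$, then at every equilibrium the femto links have total throughput at most $e^{-RV/40}$.
\item[(b)] If $R\ge40\log D$, then every equilibrium has gap at least $k/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) At an equilibrium $q_\ell=VK/(K+\gamma_\ell)$ and $0\le\gamma_\ell\le R$. So every queue lies in
\[
Q=[\,VK/(K+R),\,V\,].
\]
Put $u=RV/40$ and $w=RVK/(K+R)$. Then $w\ge RV/2=20u$. The gear weights lie in $[w,RV]$, an interval of length at most $R^2V/K\le u/M$. The femto weights lie in $[0,V]\subseteq[0,u]$. The bounds on $V$ give $\log D\le u\le\delta b^{n-3}/40$. By Theorem \ref{t:starve}, the total femto throughput is at most $ke^{-2u}\le e^{-u}$.

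(b) The total femto throughput is at most $0.732k$. For $V\ge1$ this follows from (a). For $V<1$, a femto link that is active with probability $p$ satisfies $p/\mu_\ell\le(1-p)\lambda_\ell$, and so $p\le e/(1+e)<0.732$. Each gear carries throughput at most $R$. By (\ref{eq:UK}), the utility at the equilibrium is at most $MR+0.732k$.

On the other hand, a setting of level $0$ together with all femto links is feasible. Using it at all times gives utility at least
\begin{equation}
MR+k-\frac{MR^2+k}{2K}\ge MR+0.987k. \label{eq:opt}
\end{equation}
The difference exceeds $k/4$.
\end{proof}

Three choices of the parameters give the bounds announced in the abstract.

\begin{cor}
\label{c:main}
Each statement below holds for an infinite family of networks with one carrier, two rates, a utility $U_K$, and a single pair of links with one-way overhearing probability $\delta\in(0,1/2]$.
\begin{enumerate}
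\item[(i)] Fix $\eta\in(0,1)$. Every equilibrium has gap at least $1/4$ whenever $0<V\le\delta|\cN|^{1-\eta}$. The degree of the conflict graph is bounded in terms of $\eta$.
\item[(ii)] Every equilibrium has gap at least $L/41$ whenever $0<V\le\delta2^{L/11}$.
\item[(iii)] Fix an integer $A\ge1$ and let $\delta\ge L^{-A}$. Every equilibrium has total throughput and utility $O(A)$ whenever $CA\log L\le V\le L^A$, although a single feasible schedule makes both at least $L/4$. Here $C$ is an absolute constant.
\end{enumerate}
The rates are $1$ and $O(L)$ in (i) and (ii), and $1$ and $40$ in (iii).
\end{cor}

\begin{proof}
(i) Take $k=1$ and $R=40\log D$, and fix $b$ with $(2b+2)^{1-\eta}<b$. Every link has at most $3P+1$ conflicts. By Lemma \ref{l:jam}, the gear links of any feasible schedule form a subset of a setting. Hence
\[
D\le|\cN|\le2^{M+k}D=8(2b+2)^{n+1}.
\]
For large $n$ this gives $b^{n-3}/R\ge|\cN|^{1-\eta}$, and Theorem \ref{t:main}(b) applies.

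(ii) Take $b=2$, $k=n$ and $R=40\log D=O(n)$, so that $L=10n+4$. For large $n$ we have $2^{n-3}/R\ge2^{L/11}$ and $k/4\ge L/41$. Again we apply Theorem \ref{t:main}(b).

(iii) Take $n=6A+4$, $k=b^3$ and $R=40$, and let $b$ grow. Then $L=(3+o(1))b^3$ and $\log D=O(A\log L)$. For large $b$ we have $\delta b^{n-3}/40\ge L^A$. By Theorem \ref{t:main}(a), the total throughput is at most $40M+1=O(A)$. The remaining claims follow from (\ref{eq:UK}) and (\ref{eq:opt}).
\end{proof}

By Theorem \ref{t:upper}, the gap on one carrier is below $1/4$ once $V>4\log|\cN|+8\delta|\cN|$. Part (i) shows that the second term is tight up to a factor $|\cN|^{o(1)}$. Part (ii) shows that even an error probability of $2^{-L/22}$ can keep the gap linear until $V$ reaches $2^{L/22}$. With an exact oracle the same networks have gap at most $L/V$.

\subsection{Logarithmic Utility on Multiple Carriers}

For $U=\log$ the weights respond strongly to the throughputs. We steady them by using the fact that MMUO keeps one queue per link across all carriers. Let
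\[
J=40M+1,\qquad J'=40(J+1).
\]
All transmissions now have rate $1$. Carrier $0$ has the conflicts and the oracle of $G(b,n,k)$. There are $J'$ further carriers, with no conflicts and no errors. The femto links can use all of them, and the gear links can use $J$ of them.

\begin{theorem}
\label{t:log}
In this network let $U=\log$, and suppose that
\[
\log D\le2V/J'\le\delta b^{n-3}/24.
\]
Then at every equilibrium the femto links have total throughput at most $e^{-2V/J'}$ on carrier $0$, and the gap is at least $k/(2J')-1/40$.
\end{theorem}

\begin{proof}
Put $u=2V/J'$ and $w=20u=V/(J+1)$. At an equilibrium $q_\ell=V/\gamma_\ell$. Each conflict-free carrier that $\ell$ can use contributes $1/(1+e^{-q_\ell})$ to $\gamma_\ell$. A femto link therefore has $\gamma_\ell\ge J'/2$ and $q_\ell\le u$.

A gear link has $\gamma_\ell\le J+1$, and hence $q_\ell\ge w$. Since $J\le8M^2\le D\le e^w$, it also has $\gamma_\ell\ge J(1-e^{-w})\ge J-1$. Thus
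\[
w\le q_\ell\le\frac V{J-1}=w+\frac{2w}{J-1}=w+\frac uM.
\]
Theorem \ref{t:starve} now applies to carrier $0$. The total femto throughput there is at most $ke^{-2u}\le e^{-u}$.

Compare the equilibrium with the allocation that uses every conflict-free carrier fully and keeps carrier $0$ at level $0$ with all femto links active. Each femto link gains utility at least
\[
\log\frac{J'+1}{J'+e^{-2u}}\ge\frac{1-e^{-2u}}{J'+1}\ge\frac1{2J'}.
\]
A gear link with equilibrium throughput $p_\ell$ on carrier $0$ loses at most $\log(1+p_\ell/J)\le p_\ell/J$. These throughputs sum to at most $M$, so the gear links lose at most $M/J\le1/40$ in total.
\end{proof}

With $b,n,k$ as in Corollary \ref{c:main}(iii) there are $O(A)$ carriers. For $\delta\ge L^{-A}$ and large $L$, the gap is then $\Omega(L/A)$ for all $V$ between a constant multiple of $A^2\log L$ and $L^A$. The constant in this loss is small, but the bound does not decay over the range. With an exact oracle the gap would be $O(AL/V)$.

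\subsection{Implications for Implementation}

\paragraph*{Trajectories}
The starvation in Theorem \ref{t:main}(a) does not depend on the queues converging. Suppose that $q_{\min}>0$ and $Q\subseteq[q_{\min},q_{\max}]$. The increment (\ref{eq:update}) is $\beta[f](K(V/q_\ell-1)-S_\ell[f])$, with $0\le S_\ell[f]\le R$. It is always $O(\beta[f])$. Beyond any fixed distance from $Q$, it points toward $Q$ and has size $\Omega(\beta[f])$. So the queues approach $Q$ uniformly over sample paths.

Over a late time window of fixed length the queues change by $o(1)$. The schedule at the end of the window is thus distributed, up to $o(1)$, as if they had been frozen. The frozen chains converge to stationarity uniformly on the compact range of $\vec q$, and their stationary distributions are continuous in $\vec q$. The proof of (a) covers all $\vec q\in Q^L$. Hence, from any initial condition, the probability that some femto link is active at time $\tau$ has $\limsup$ at most $e^{-RV/20}$ as $\tau\to\infty$.

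\paragraph*{Mutual overhearing}
Suppose we add a second fault to $G(b,n,k)$, so that $(1,0)$ also overhears $(0,0)$ with probability $\delta$. By Theorem \ref{t:upper}, the gap on one carrier drops to at most $(\log|\cN|+2\delta)/V$. In the worst case it is therefore more valuable for overhearing to be symmetric than for it to be polynomially rare.

\paragraph*{Repeating the test}
A basestation could query the oracle $s$ times and defer only if all answers are negative. This is safe, and it replaces $\delta$ by $\delta^s$. For a constant $\delta$ and a bounded number of rates, $s=O(L)$ makes every $E_c$ in Theorem \ref{t:upper} at most $1$. Corollary \ref{c:main}(ii) shows that $s=\Omega(L)$ is necessary to guarantee a gap of $o(L)$ with a polynomial $V$.

\section{Previous Work}
\label{s:prev}

The related literature concerns CSMA algorithms, errors in carrier sensing, and the sensitivity of Markov chains.

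\paragraph*{CSMA-based algorithms}
Jiang and Walrand \cite{JW} introduced adaptive CSMA for throughput and utility maximization. The analysis with a parameter $V$ is due to Liu et al.\ \cite{Liu}. It was extended to multiple carriers in \cite{Prou} and to multiple rates in \cite{AZ}, from which we take the algorithm and the overhearing mechanism. These analyses rest on a product-form stationary distribution.

Shah and Shin \cite{SS} and Shah, Shin and Tetali \cite{SST} treat non-reversible medium access chains by comparing them with reversible ones through the tree theorem. They incur an additive error that is exponential in the number of links, which does not affect stability. Theorem \ref{t:upper} is that argument in the present setting. We know of no earlier example showing that a CSMA algorithm actually requires such a term.

\paragraph*{Imperfect sensing}
Kai and Liew \cite{KL} report measurements in which links hear each other only part of the time, and they propose a probabilistic sensing model. Chong, Sung and Sung \cite{CSS} analyze false alarms and missed detections in CSMA/CA. Kim, Ni, Srikant and Vaidya \cite{Kim} show that CSMA with sensing errors can achieve an arbitrary fraction of the capacity region when the access probabilities are set suitably. Our results are consistent with this, since the gap in Theorem \ref{t:upper} vanishes as $V\to\infty$. They show how large $V$ may have to be.

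\paragraph*{Sensitivity of Markov chains}
O'Cinneide \cite{OC} bounded the effect of relative errors in the transitions in terms of the number of states. A long birth-and-death chain shows that this dependence is needed for general chains. The closest construction to ours is the nested hysteresis of Owen and Horowitz \cite{OH}, a binding scheme whose sensitivity is exponential in the number of binding sites. Its rates are chosen freely, and it violates detailed balance by design. In our setting the unperturbed chain is reversible, any link can stop at any time, one pairwise interaction is perturbed, and the weights are set by the algorithm.

Two further ingredients have precedents. Local constraints are known to force superpolynomially long reconfiguration sequences, e.g.\ \cite{BC}. The entropy production in Lemma \ref{l:db} is a standard quantity in nonequilibrium physics \cite{Sch}.

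\section{Conclusion}

We have determined, up to a factor $|\cN|^{o(1)}$, the worst-case increase in $V$ that false alarms force on MMUO on one carrier. The guarantee of \cite{AZ} survives mutual overhearing with a small correction. Under one-way overhearing it acquires a term that is nearly linear in the number of schedules.

Our examples concern long-run behavior on designed conflict graphs, with access parameters of the form (\ref{eq:split}). We have not shown that they arise from path loss in the plane. It also remains open whether a comparable loss occurs for logarithmic utility on a single carrier.

\end{document}
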